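\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\cF}{\mathcal{F}}

\title{Worst-Case Complexity of SVD-Preconditioned Gradient Descent for Polyak--\L{}ojasiewicz Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SVD-preconditioned gradient descent (SPGD) improves the iteration count of gradient descent from $\kappa^2$ to $\kappa$ near a regular zero of a nonlinear residual. This paper determines how far the improvement extends. We consider residuals, in arbitrary dimension, that have a bounded Lipschitz Jacobian and satisfy a global Polyak--\L{}ojasiewicz inequality. Let $\kappa$ be the resulting condition number, and suppose that the normalized initial residual $h$ is at most $\kappa^2$. With the best step sizes in the standard range, SPGD needs $\Theta(\kappa\sqrt{1+h}+h^2)$ iterations to halve the residual in the worst case. At $h=\kappa^2$ this is the square of the count for gradient descent. For large $h$, the lower bound $h^2$ persists under arbitrary nonnegative step sizes, momentum and Adam rescaling, and for every deterministic algorithm that observes only residuals and SPGD directions. We also find the sharp count for each preconditioning exponent up to $1/2$, show that larger exponents without damping admit no dimension-free bound for large $h$, and remove the term $h^2$ by a damping proportional to the residual.
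\end{abstract}

\section{Introduction}
Many problems in scientific computing reduce to minimizing $f(\theta)=\frac12\|F(\theta)\|^2$ for a residual $F:\R^m\to\R^n$ with Jacobian $J$. Gradient descent (GD) and the Gauss--Newton method are the two ends of the family of search directions
\begin{equation}\label{eq:dir}
d_{p,\mu}(\theta)=\bigl(J(\theta)^\top J(\theta)+\mu I\bigr)^{-p}\nabla f(\theta),\qquad 0\le p\le1,\quad \mu\ge0 .
\end{equation}
Intermediate exponents have been proposed for training neural networks. Schnell, Holl and Thuerey~\cite{SHT} use $p=3/4$ and truncate small singular values. Chang, Hao and Liu~\cite{CHL} use $p=1/2$, which gives the SPGD method.

The local theorem of~\cite{CHL} concerns a zero of $F$ near which $J$ has constant rank. There the rate of SPGD depends on the condition number $\kappa$ of $J$, whereas that of GD depends on $\kappa^2$. The same paper passes the SPGD direction to Adam~\cite{KB}, gives a global stationarity estimate for a damped AMSGrad~\cite{RKK} variant under a growth hypothesis on the gradients, and asks how the exponent should be chosen.

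Away from the solution, the natural setting for comparing these methods is the Polyak--\L{}ojasiewicz (PL) inequality~\cite{Pol}, $\|J^\top F\|\ge\sigma\|F\|$, on which the analysis of GD in~\cite{CHL} rests. If $\|J\|\le\smax$ and $J$ is $L$-Lipschitz, a problem has two dimensionless parameters,
\begin{equation}\label{eq:par}
\kappa=\smax/\sigma,\qquad h=L\|F(\theta_0)\|/\sigma^2 .
\end{equation}
Nesterov~\cite{Nes} showed that a regularized Gauss--Newton method has a global phase of length $O(h)$ when the Jacobian is uniformly nondegenerate. Yudin and Gasnikov~\cite{YG} proved that $\Theta(h)$ is the optimal length under the PL inequality for methods that move in the span of the observed Jacobian rows. Their lower bound covers SPGD, and to our knowledge no lower bound growing faster than $h$ was known for it. For general smooth PL functions, GD is an optimal first-order method~\cite{YFL}. At the other end of~\eqref{eq:dir}, Powell's example~\cite{Pow} shows that Newton's method with exact line search can stall at a nonstationary point.

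In this paper we determine the worst-case number of iterations needed to halve $\|F\|$, in arbitrary dimension and for all $0<h\le\kappa^2$. With the best step sizes in $[0,\smax^{2p-2}]$, which for SPGD is the range used in~\cite{CHL}, the counts are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Method & Iterations\\
\midrule
GD & $\Theta(\kappa^2)$\\
SPGD & $\Theta(\kappa\sqrt{1+h}+h^2)$\\
Exponent $0\le p\le1/2$, no damping & $\Theta_p\bigl(\kappa^{2-2p}(1+h)^p+h^{1/(1-p)}\bigr)$\\
SPGD with the best damping & $\Theta(\kappa\sqrt{1+h})$\\
\bottomrule
\end{tabular}
\end{center}
Thus the count $\kappa$ holds exactly when $h=O(1)$, the advantage over GD ends at $h\asymp\kappa$, and at $h=\kappa^2$ SPGD needs order $\kappa^4$ iterations. For large $h$, the term $h^2$ cannot be removed by any nonnegative step sizes, momentum or diagonal rescaling, even if these are chosen with full knowledge of $F$. Nor can it be removed by any deterministic algorithm that observes only $F$ and the SPGD direction. For $p>1/2$ without damping, neither class of methods has a dimension-free bound at all.

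The lower bounds come from an explicit map with five residuals. Its loss can be driven to zero along one coordinate, but the preconditioned direction moves that coordinate uphill. Progress then has to come from a long chain of other coordinates, at one coordinate per iteration. The chain is that of Carmon, Duchi, Hinder and Sidford~\cite{CDHS}, and we also use the classical rotation argument~\cite{NY,CDHS}. The new ingredient is the reversal of the useful coordinate. It allows a chain of length $h^2$, whose own gradient is far smaller than the PL inequality requires.

Section~\ref{sec:upper} defines the problem class and proves the upper bounds. Section~\ref{sec:adam} constructs the hard problems and proves the matching lower bounds. Section~\ref{sec:oracle} treats general deterministic algorithms and stationary points. The lemmas are proved in the appendices.

\section{SPGD method under the PL inequality}\label{sec:upper}

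\subsection{Problem class}
Norms are Euclidean or spectral. For $\mu=0$, the power in~\eqref{eq:dir} is taken on the range of $J^\top J$. If $J=U\Sigma V^\top$ is the SVD restricted to the nonzero singular values, then
\[
d_p:=d_{p,0}=V\Sigma^{1-2p}U^\top F,
\]
and $d_{1/2}=VU^\top F$ is the SPGD direction. All directions are computed exactly from the full residual.

\begin{assumption}\label{as}
The map $F$ is continuously differentiable, and there are constants $0<\sigma\le\smax$ and $L>0$ such that, for all $\theta,\theta'\in\R^m$,
\[
\|J(\theta)\|\le\smax,\qquad \|J(\theta)-J(\theta')\|\le L\|\theta-\theta'\|,\qquad \|\nabla f(\theta)\|\ge\sigma\|F(\theta)\| .
\]
\end{assumption}

A \emph{problem} consists of $F$, a starting point $\theta_0$, and three such constants. We write $\cF(\kappa,h)$ for the set of problems, of all dimensions, with parameters~\eqref{eq:par}. A point $\theta$ \emph{halves the residual} if $\|F(\theta)\|\le\frac12\|F(\theta_0)\|$. We set
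\[
B_p(\kappa,h)=\kappa^{2-2p}(1+h)^p+h^{1/(1-p)} .
\]
The symbol $c_p$ denotes positive constants that depend only on $p$.

\subsection{Global convergence}
The PL inequality does not bound the nonzero singular values of $J$ from below. In place of such a bound we use Lemma~\ref{lem:descent} in Appendix~\ref{app:A}, which estimates $\langle\nabla f,d_{p,\mu}\rangle$ directly. Write $r_t=\|F(\theta_t)\|$ and $h_t=Lr_t/\sigma^2$. The iterations below stop if $r_t=0$.

\begin{theorem}[Global convergence rates]\label{thm:upper}
Consider a problem in $\cF(\kappa,h)$.
\begin{enumerate}
\item[(i)] Let $0\le p\le1/2$ and $\theta_{t+1}=\theta_t-\alpha_td_p(\theta_t)$, where
\[
\alpha_t=\min\Bigl\{\smax^{2p-2},\ \frac{P_t^{p/(1-p)}}{2Lr_t}\Bigr\},\qquad P_t=\frac{\sigma^{2-2p}}{16(1+h_t)^p}.
\]
Then $r_{t+1}\le\bigl(1-\frac{1}{4096\,B_p(\kappa,h_t)}\bigr)r_t$ for all $t$.
\item[(ii)] Let $h\le\kappa^2$ and $\theta_{t+1}=\theta_t-\frac1{2\smax}d_{1/2,\mu_t}(\theta_t)$ with $\mu_t=Lr_t$. Then $r_{t+1}\le\bigl(1-\frac1{128\,\kappa\sqrt{1+h_t}}\bigr)r_t$ for all $t$.
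\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=d_{p,\mu}(\theta)$, $r=\|F(\theta)\|>0$ and $0\le\alpha\le\smax^{2p-2}$. We have $Jd=HF$ with $H=JJ^\top(JJ^\top+\mu I)^{-p}$, and $0\preceq\alpha H\preceq I$. Hence $\|F-\alpha Jd\|^2\le r^2-\alpha\langle\nabla f,d\rangle$, and Taylor's formula gives
\begin{equation}\label{eq:step}
\|F(\theta-\alpha d)\|\le r-\frac{\alpha}{2r}\langle\nabla f,d\rangle+\frac{L\alpha^2}{2}\|d\|^2 .
\end{equation}
This estimate does not use the PL inequality. Next, let $A$ be any matrix and $e$ a unit vector with $A^\top e\ne0$. H\"older's inequality in the singular basis of $A$ gives
\begin{equation}\label{eq:holder}
\|v\|^2\le\langle A^\top e,v\rangle^{(1-2p)/(1-p)},\qquad v=(A^\top A)^{-p}A^\top e,\quad 0\le p\le\tfrac12 .
\end{equation}
Now take $\theta=\theta_t$ and put $P=\langle\nabla f,d\rangle/r_t^2$. In both parts, Lemma~\ref{lem:descent} gives $P\ge P_t$.

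\medskip\noindent\textbf{Part (i).} By~\eqref{eq:holder}, $\|d\|^2\le r_t^2P\,P_t^{-p/(1-p)}$. The last term of~\eqref{eq:step} is therefore at most $r_t\alpha_tP/4$, so $r_{t+1}\le(1-\alpha_tP_t/4)r_t$. The claim follows from
\[
\frac1{\alpha_tP_t}\le\max\bigl\{16\kappa^{2-2p}(1+h_t)^p,\ 512\,h_t(1+h_t)^{p/(1-p)}\bigr\}\le1024\,B_p(\kappa,h_t).
\]

\noindent\textbf{Part (ii).} Here $\|d\|^2\le\langle\nabla f,d\rangle/\sqrt{Lr_t}$, and $Lr_t\le Lr_0\le\smax^2$ by induction. With $\alpha=1/(2\smax)$, the last term of~\eqref{eq:step} is again at most $r_t\alpha P/4$. Thus $r_{t+1}\le(1-\alpha P_t/4)r_t$, as claimed.
\end{proof}

\begin{remark}
Summing over successive halvings, SPGD reaches $r_t\le\varepsilon r_0$, for $0<\varepsilon<1$, in $O(h^2+\kappa\sqrt h+\kappa\log(2/\varepsilon))$ iterations. The count $\kappa$ per halving holds for $h=O(1)$ with no rank condition. For comparison, the proof in~\cite{CHL} requires $h=O(1/\kappa)$, with the least nonzero singular value in the role of $\sigma$. The damping $L\|F\|$ in part~(ii) is borrowed from Nesterov's method of three squares, which has $p=1$; see~\cite{YG}.
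\end{remark}

\section{Lower bounds for SPGD and its Adam variants}\label{sec:adam}

\subsection{Construction of the hard problems}\label{sec:constr}
Fix a nondecreasing $C^\infty$ function $\Psi$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Let $\omega(a)=(\cos a,\sin a)$. Take parameters
\[
0<\eta\le\delta\le\nu\le1,\qquad \tau=\delta/\nu,\qquad\beta=\delta+\eta,
\]
and a smooth function $w:\R^N\to\R$ with $w(0)=0$, $\|\nabla w\|\le1$ and $\|\nabla^2w\|\le C_0$. Here and below, $c_0$ and $C_0$ are the absolute constants of Lemma~\ref{lem:chain}. For $\theta=(y,u,z)\in\R\times\R\times\R^N$, define
\begin{equation}\label{eq:F}
\begin{gathered}
s=2+\nu y+w(z),\qquad a=y+\tau u,\qquad b=\beta u-w(z),\\
F(\theta)=\bigl(s,\ \Psi(s)\omega(a),\ \Psi(s)\omega(b)\bigr)\in\R^5,\qquad\theta_0=0 .
\end{gathered}
\end{equation}
The loss depends only on $s$. The phases $a$ and $b$ affect only the preconditioner. On the set $\{s>1\}$ we have
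\begin{equation}\label{eq:gram}
\nabla f=s\nabla s,\qquad J^\top J=\nabla s\nabla s^\top+\nabla a\nabla a^\top+\nabla b\nabla b^\top .
\end{equation}
No point of this set halves the residual, since $\|F\|>\sqrt3$ there and $\|F(0)\|=\sqrt6$.

By Lemma~\ref{lem:class}, the first two derivatives of $F$ are bounded by an absolute constant $C_1\ge1$, and $\|\nabla f\|\ge\frac\nu3\|F\|$ everywhere. Given $100C_1^2\le h\le\kappa^2$, we always choose
\begin{equation}\label{eq:scale}
\nu=\frac{10C_1}{\sqrt h},\qquad\sigma=\frac\nu4,\qquad\smax=\kappa\sigma,\qquad L=\frac{h\sigma^2}{\|F(0)\|}.
\end{equation}
Then $\smax\ge2C_1$ and $L\ge2C_1$, so the problem belongs to $\cF(\kappa,h)$.

The key property is Lemma~\ref{lem:uphill}. For $0<p\le1$, put $K=240^{1/(2p)}$ and suppose that
\begin{equation}\label{eq:cond}
\delta\eta^{1-2p}\ge\max\{40\nu^2,\ \delta^{2-2p}\}.
\end{equation}
The lemma states that the $y$-component of $d_{p,\mu}$ is negative whenever $s>1$, $\|\nabla w\|\ge K\delta$ and $\mu\le\eta^2$. A step along $-d_{p,\mu}$ then increases $y$, although $\partial_yf>0$.

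Let $h_p$ be a constant such that $h\ge h_p$ implies $40\nu^{2p}\le1$ and $K\nu\le\min\{1,\sqrt{c_0}\}$. For $0<p<1$ and $h\ge h_p$, we then have
\[
\delta_p:=(40\nu^2)^{1/(2-2p)}\le\nu,
\]
and~\eqref{eq:cond} holds for every choice $\eta=\delta\in[\delta_p,\nu]$.

\subsection{Bounded step sizes}

\begin{theorem}[Lower bound for bounded steps and arbitrary damping]\label{thm:bounded}
Let $0\le p\le1/2$, $\kappa\ge1$ and $0<h\le\kappa^2$. There is a problem in $\cF(\kappa,h)$ on which every sequence
\[
\theta_{t+1}=\theta_t-\alpha_td_{p,\mu_t}(\theta_t),\qquad0\le\alpha_t\le\smax^{2p-2},\quad\mu_t\ge0,
\]
needs at least $c_p\kappa^{2-2p}(1+h)^p$ iterations to halve the residual.
\end{theorem}

\begin{proof}
Suppose first that $p=0$ or $h<h_p$. Take $F(\theta)=1+\theta$ on $\R$, with $\theta_0=0$, $\sigma=1$, $\smax=\kappa$ and $L=h$. Each step multiplies $F$ by a number in $[1-\kappa^{2p-2},1]$, so at least $\kappa^{2-2p}/2$ steps are needed. This suffices, because $(1+h)^p$ is bounded in terms of $p$.

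Otherwise, use~\eqref{eq:F} with $N=1$, $\eta=\delta=\delta_p$ and $w(z)=\gamma z$, where $\gamma=K\delta\le1$. The matrix $A$ with rows $\nabla s,\nabla a,\nabla b$ is constant. Let $v=(A^\top A)^{-p}\nabla s$ and $P=\langle\nabla s,v\rangle$. Lemma~\ref{lem:uphill} gives $v_y<0$. Together with~\eqref{eq:holder}, this yields
\[
P=\nu v_y+\gamma v_z\le\gamma\|v\|\le\gamma P^{(1-2p)/(2-2p)},
\qquad\text{so}\qquad P\le\gamma^{2-2p}=40K^{2-2p}\nu^2 .
\]
The function $s$ is affine. Hence, as long as $1<s(\theta_t)\le2$,
\[
0\le s(\theta_t)-s(\theta_{t+1})=\alpha_ts(\theta_t)\bigl\langle\nabla s,(A^\top A+\mu_tI)^{-p}\nabla s\bigr\rangle\le2\smax^{2p-2}P .
\]
To halve the residual, $s$ must fall from $2$ to at most $1$. By~\eqref{eq:scale}, this takes at least $\smax^{2-2p}/(2P)\ge c_p\kappa^{2-2p}h^p$ steps, and $h\ge1$ in this case.
\end{proof}

\subsection{Arbitrary step sizes, momentum and rescaling}
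We call $\{\theta_t\}$ an \emph{Adam-type sequence} with exponent $p$ and damping parameters $\mu_i$ if
\begin{equation}\label{eq:adam}
\theta_t=\theta_0-\sum_{i<t}\Lambda_{t,i}\,d_{p,\mu_i}(\theta_i)
\end{equation}
for some diagonal matrices $\Lambda_{t,i}$ with nonnegative entries. These matrices may be random and may depend on all of $F$. The definition includes every nonnegative step-size rule, exact line search along the descent ray, and heavy-ball momentum. It also includes Algorithm~1 of~\cite{CHL} and its AMSGrad modification. For these, $\Lambda_{t,i}=\alpha(1-\beta_1)\sum_{j=i}^{t-1}\beta_1^{j-i}D_j^{-1/2}$, where $D_j$ is the diagonal second-moment matrix and its zero entries are left at zero.

\begin{theorem}[Lower bound for Adam-type sequences]\label{thm:adam}
Let $0<p\le1$ and $h_p\le h\le\kappa^2$.
\begin{enumerate}
\item[(i)] Let $p<1$ and $0\le\rho\le1$. There is a problem in $\cF(\kappa,h)$ on which every Adam-type sequence with all $\mu_i\le\rho\sigma^2$ needs at least
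\[
c_p\min\{h^{1/(1-p)},\ h/\rho\}
\]
iterations to halve the residual. Here $h/0=\infty$.
\item[(ii)] Let $p>1/2$. For every $N\ge1$ there is a problem in $\cF(\kappa,h)$ on which every undamped Adam-type sequence needs more than $N$ iterations to halve the residual.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $\eta=\delta=\max\{\delta_p,\sqrt\rho\,\nu\}$ and $N=\lfloor c_0(K\delta)^{-2}\rfloor$. The choice of $h_p$ gives $N\ge1$, and~\eqref{eq:scale} then gives $N\ge c_p\min\{h^{1/(1-p)},h/\rho\}$. For (ii), first take $\delta\le\nu$ so small that $N\le c_0(K\delta)^{-2}$. Then take $\eta\le\delta$ so small that~\eqref{eq:cond} holds, which is possible because $1-2p<0$. In both cases~\eqref{eq:cond} holds and $\mu_i\le\eta^2$.

Use~\eqref{eq:F} with the chain $w$ of Lemma~\ref{lem:chain} for $\gamma_0=K\delta$. Let $E_k$ be the span of the first $k$ coordinate vectors of $\R^N$. We show by induction that
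\begin{equation}\label{eq:ind}
y_t\ge0,\qquad z_t\in E_t,\qquad0\le t\le N .
\end{equation}

\noindent\textbf{Base case.} Both properties hold at $\theta_0=0$.

\medskip\noindent\textbf{Induction step.} Let $t\le N$, and assume~\eqref{eq:ind} for all indices $i<t$. Lemma~\ref{lem:chain} gives $s(\theta_i)\ge3/2$, $\nabla w(z_i)\in E_{i+1}$ and $\|\nabla w(z_i)\|\ge K\delta$. By Lemma~\ref{lem:uphill}, the direction at $\theta_i$ has a negative $y$-component, and its $z$-component lies in $E_{i+1}\subset E_t$. Since each $\Lambda_{t,i}$ is diagonal and nonnegative, \eqref{eq:adam} gives $y_t\ge0$ and $z_t\in E_t$.

\medskip
It follows that $s(\theta_t)\ge3/2$ for all $t\le N$, so none of these points halves the residual.
\end{proof}

\begin{corollary}[Sharp iteration count]\label{cor:sharp}
Let $0\le p\le1/2$, $\kappa\ge1$ and $0<h\le\kappa^2$. For each problem, consider the least number of steps $\theta_{t+1}=\theta_t-\alpha_td_p(\theta_t)$, with $0\le\alpha_t\le\smax^{2p-2}$, that halve the residual. Its supremum over $\cF(\kappa,h)$ is $\Theta_p(B_p(\kappa,h))$. If $p=1/2$ and the damping may also be chosen freely at every step, the supremum is $\Theta(\kappa\sqrt{1+h})$.
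\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives both upper bounds. Theorem~\ref{thm:bounded} gives the first term of $B_p$ and the lower bound with damping. If $p=0$ or $h<h_p$, the second term of $B_p$ is $O_p$ of the first. Otherwise it is given by Theorem~\ref{thm:adam}(i) with $\rho=0$.
\end{proof}

\begin{remark}
Near its zero set, the map~\eqref{eq:F} equals $(s,0,0,0,0)$ and has constant rank one. The local theorem of~\cite{CHL} therefore applies at every zero. The slow phase is caused by singular values smaller than $\sigma$, which occur only away from the zero set.
\end{remark}

\section{Lower bound for all deterministic algorithms}\label{sec:oracle}
A method outside the class~\eqref{eq:adam} might notice that $y$ moves the wrong way and reverse it. We now hide this coordinate completely. A \emph{direction algorithm} with exponent $p$ is given the dimensions and the constants $\sigma,\smax,L$. It queries points $\theta_0=0,\theta_1,\dots$ and receives $F(\theta_t)$ and $d_p(\theta_t)$. Each query is an arbitrary deterministic function of the earlier answers.

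\begin{theorem}[Oracle lower bound]\label{thm:oracle}
There are absolute constants $c,h_*>0$ with the following property. Let $h_*\le h\le\kappa^2$. For every direction algorithm with $p=1/2$, there are $N\ge ch^2$ and a problem in $\cF(\kappa,h)$, with $F:\R^{2N+1}\to\R^4$, on which none of the first $N$ queries halves the residual. For $1/2<p\le1$, the same holds with any prescribed $N\ge1$.
\end{theorem}

\begin{proof}
Take $\nu$ from~\eqref{eq:scale}, $\tau=12\nu$ and $\delta=\nu\tau$. For $p=1/2$, let $\gamma_0=12\delta$ and $N=\lfloor c_0\gamma_0^{-2}\rfloor$. If $h_*$ is large enough, then $\tau\le1$ and $N\ge ch^2$. For $p>1/2$, let $\gamma_0=\sqrt{c_0/N}$. With $w$ from Lemma~\ref{lem:chain} and $s,a$ as in~\eqref{eq:F}, define
\[
G(x)=\bigl(s,\ \Psi(s)\omega(a),\ 0\bigr)\in\R^4,\qquad x=(y,u,z).
\]
Let $d^G$ be the direction $d_p$ of $G$, and let $X_k=\{0\}\times\R\times E_k$.

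\medskip\noindent\textbf{Removing the $y$-component.} Let $x\in X_k$ with $k<N$. Then $\frac32\le s\le\frac52$ and $\gamma:=\|\nabla w\|\ge\gamma_0$. The vector
\[
\xi=(\tau,\ -1,\ -\delta\nabla w/\gamma^2)
\]
is orthogonal to $\nabla s$ and $\nabla a$, so it lies in the kernel of $J_G(x)$. Put
\[
\hat\xi=\xi/\|\xi\|,\qquad \chi=-d^G_y\|\xi\|/\tau,\qquad\tilde d=d^G+\chi\hat\xi .
\]
The $y$-component of $\tilde d$ vanishes, and its $z$-component is a multiple of $\nabla w$. Hence $\tilde d(x)\in X_{k+1}$.

We claim that $|\chi|\le1$ if $p=1/2$. Formula~\eqref{eq:integral} in the proof of Lemma~\ref{lem:uphill} applies to $G$ with the last row of $A$ deleted. Inverting the resulting $2\times2$ matrix gives
\[
0\le R(\lambda)=\frac{\nu(\lambda+\tau^2)}{\lambda^2+(1+\tau^2+\nu^2+\gamma^2)\lambda+\gamma^2(1+\tau^2)+\delta^2}\le\frac{\nu}{\lambda+1}+\frac{\tau\delta}{\lambda+\gamma^2},
\]
because the denominator is at least $(\lambda+1)(\lambda+\gamma^2)$. Thus $0\le d_y^G\le s(\nu+\tau\delta/\gamma)$. Since $\|\xi\|\le\sqrt3$, we obtain $|\chi|\le\frac52\sqrt3\,(\frac1{12}+\frac1{12})<1$.

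\medskip\noindent\textbf{Answering the queries.} Fix a unit vector $q_u\in\R^{2N+1}$. When $\theta_t$ is queried, for $0\le t<N$, choose a unit vector $q_{t+1}$ orthogonal to $q_u,q_1,\dots,q_t$ and to $\theta_1,\dots,\theta_t$. Set
\[
x_t=\bigl(0,\langle q_u,\theta_t\rangle,\langle q_1,\theta_t\rangle,\dots,\langle q_t,\theta_t\rangle,0,\dots,0\bigr)\in X_t .
\]
Answer with the residual $G(x_t)$ and the direction $\tilde d_u(x_t)q_u+\sum_{j\le t+1}\tilde d_{z_j}(x_t)q_j$. After $N$ queries, choose a unit vector $q_y$ orthogonal to all the queries and to $q_u,q_1,\dots,q_N$. Each of these choices imposes at most $2N$ linear conditions, so it is possible. The matrix $Q=(q_y,q_u,q_1,\dots,q_N)$ has orthonormal columns and satisfies $Q^\top\theta_t=x_t$. The answers given were $G(x_t)$ and $Q\tilde d(x_t)$.

\medskip\noindent\textbf{Realizing the answers.} Discard repetitions among the $x_t$. Choose smooth functions $\phi_t$ with disjoint compact supports in $\{s>1\}$, such that $\phi_t=1$ near $x_t$. For small $\eta>0$, the numbers $\zeta_t=\chi(x_t)\eta^{2p-1}$ lie in $[-1,1]$. Define
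\[
l_t=\Bigl(0,\ \zeta_t\,\omega(a(x_t)),\ \sqrt{1-\zeta_t^2}\Bigr),\qquad
\widehat G(x)=G(x)+\eta\sum_t\phi_t(x)\,\langle\hat\xi(x_t),x-x_t\rangle\,l_t .
\]
Then $\widehat G(x_t)=G(x_t)$ and $J_{\widehat G}(x_t)=J_G(x_t)+\eta\,l_t\hat\xi(x_t)^\top$. The unit vector $l_t$ is orthogonal to the range of $J_G(x_t)$, and $\hat\xi(x_t)$ lies in its kernel. The SVD therefore gains one singular triple and is otherwise unchanged. Since $\langle l_t,G(x_t)\rangle=\zeta_t$, the direction of $\widehat G$ at $x_t$ is
\[
d^G(x_t)+\eta^{1-2p}\zeta_t\,\hat\xi(x_t)=\tilde d(x_t).
\]
Hence $F(\theta)=\widehat G(Q^\top\theta)$ reproduces every answer exactly.

As $\eta\to0$, the difference $\widehat G-G$ tends to zero in $C^2$. It is supported in a fixed compact set on which $\|G\|\ge1$. By Lemma~\ref{lem:class}, for small $\eta$ the map $\widehat G$ has its first two derivatives bounded by $2C_1$ and satisfies the PL inequality with $\sigma=\nu/4$. The same holds for $F$, so~\eqref{eq:scale} defines a problem in $\cF(\kappa,h)$. Finally, $\|F(\theta_t)\|\ge3/2>\sqrt5/2=\frac12\|F(0)\|$ for all $t<N$.
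\end{proof}

The same problems determine the cost of finding a stationary point when no PL inequality is assumed.

\begin{corollary}[Stationary points]\label{cor:stat}
Consider all maps, in arbitrary dimension, with $\|J\|\le1$, a $1$-Lipschitz Jacobian and $\|F(\theta_0)\|\le1$. For $0<\varepsilon\le1$, SPGD with step size $\varepsilon^2/2$ reaches a point with $\|\nabla f\|\le\varepsilon$ within $8\varepsilon^{-4}$ iterations. As $\varepsilon\to0$, undamped Adam-type sequences and direction algorithms with $p=1/2$ need $\Omega(\varepsilon^{-4})$ iterations in the worst case.
\end{corollary}

\begin{proof}
The singular values are at most $1$, so $\langle\nabla f,d_{1/2}\rangle\ge\|\nabla f\|^2$. Also $\|d_{1/2}\|\le\|F\|$. While $\|\nabla f(\theta_t)\|>\varepsilon$ and $r_t\le1$, \eqref{eq:step} gives $r_{t+1}\le r_t-\varepsilon^4/8$. This proves the upper bound.

For the lower bounds, choose $h=\kappa^2$ so that $\nu=36C_1^2\varepsilon$. Divide the maps of Theorem~\ref{thm:adam}(i), with $\rho=0$, and of Theorem~\ref{thm:oracle} by $3C_1$. They then lie in the stated class. Residuals and directions change by a known positive factor, so both lower bounds still apply. At the first $\Omega(h^2)=\Omega(\varepsilon^{-4})$ iterates, the original residual has norm greater than $1$. The rescaled gradient therefore has norm greater than $(\nu/4)/(3C_1)^2=\varepsilon$.
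\end{proof}

\begin{remark}
By~\eqref{eq:step}, GD with step size $1/2$ needs only $8\varepsilon^{-2}$ iterations on this class. The exact SPGD direction thus has the same worst-case order as a stochastic gradient with bounded variance~\cite{ACD}. It matters in Theorem~\ref{thm:oracle} that the oracle returns the direction and not the matrix $VU^\top$. Indeed, $\nabla f=VU^\top Jd_{1/2}$, and $Jd_{1/2}$ can be approximated by a finite difference of $F$.
\end{remark}

\section{Conclusions}
On PL least-squares problems with $h\le\kappa^2$, SPGD with the best steps in $[0,1/\smax]$ halves the residual in $\Theta(\kappa\sqrt{1+h}+h^2)$ iterations in the worst case. This is the square root of the count for GD when $h\le1$, and its square when $h=\kappa^2$. The term $h^2$ is a property of the direction itself: it survives the Adam mechanism and every deterministic use of residuals and directions. Damping by $L\|F\|$ changes the direction and removes this term.

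Several questions remain open. Our hard problems for the term $h^2$ have dimension of order $h^2$, and we have not determined the count in fixed dimension or for $h>\kappa^2$. Theorem~\ref{thm:oracle} does not cover randomized algorithms or exponents below $1/2$.

\appendix
\section{Lemma for Section 2}\label{app:A}
The proof below compares $\theta$ with a nearby point of smaller residual, a device also used in~\cite{YG}.

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{as} hold, let $r=\|F(\theta)\|>0$, and put $\lambda=\sigma^2+Lr$. For $0\le p\le1$ and $0\le\mu\le\lambda$,
\[
\langle\nabla f(\theta),d_{p,\mu}(\theta)\rangle\ge\frac{\sigma^2r^2}{16\lambda^p}.
\]
\end{lemma}

\begin{proof}
Let $\ell=\sigma r/\lambda$, so that $\sigma\ell\le r$ and $L\ell\le\sigma$. For $0<\sigma'<\sigma$, let $\theta'$ minimize $\|F(\cdot)\|+\sigma'\|\cdot-\theta\|$ on the closed ball of radius $\ell$ about $\theta$. The gradient of $\|F\|$ has norm at least $\sigma$ wherever $F\ne0$. Hence $\theta'$ is a zero of $F$ or a boundary point, and in either case $\|F(\theta')\|\le r-\sigma'\ell$. Letting $\sigma'\to\sigma$, compactness gives a vector $v$ with $\|v\|\le\ell$ and $\|F(\theta-v)\|\le r-\sigma\ell$.

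With $F$ and $J$ evaluated at $\theta$, Taylor's formula gives $\|F-Jv\|\le r-\sigma\ell/2$. Therefore $\|F-Jv\|^2\le r^2-r\sigma\ell/2=r^2-\lambda\ell^2/2$. Expanding the square, we obtain
\[
\langle\nabla f,v\rangle\ge X/4,\qquad X:=\|Jv\|^2+\lambda\ell^2 .
\]
For $x\ge0$ we have $(x+\mu)^p\le\lambda^{p-1}(x+\lambda)$. Since $\nabla f$ lies in the range of $J^\top J$, the Cauchy--Schwarz inequality gives
\[
X^2/16\le\langle\nabla f,d_{p,\mu}\rangle\,\langle v,(J^\top J+\mu I)^pv\rangle\le\langle\nabla f,d_{p,\mu}\rangle\,\lambda^{p-1}X .
\]
The claim follows from $X\ge\lambda\ell^2=\sigma^2r^2/\lambda$.
\end{proof}

\section{Lemmas for Sections 3 and 4}
The first lemma is a rescaled form of the chain of~\cite{CDHS}. We include a short proof.

\begin{lemma}\label{lem:chain}
There are absolute constants $c_0,C_0>0$ with the following property. For $\gamma_0>0$ and every integer $1\le N\le c_0\gamma_0^{-2}$, there is a smooth $w:\R^N\to\R$ with
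\[
w(0)=0,\qquad|w|\le\tfrac12,\qquad\|\nabla w\|\le1,\qquad\|\nabla^2w\|\le C_0,
\]
such that $\nabla w(z)\in E_{k+1}$ and $\|\nabla w(z)\|\ge\gamma_0$ whenever $z\in E_k$ and $0\le k<N$.
\end{lemma}

\begin{proof}
In this proof $z_i$ denotes the $i$th coordinate of $z$, and $z_0=1$. Let $\Phi(x)=\pi+2\arctan x$ and
\[
W(z)=\sum_{i=1}^N\bigl[\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i)\bigr].
\]
The summands and their first two derivatives are bounded, and the Hessian is tridiagonal. Thus $|W|\le CN$, $\|\nabla W\|\le C\sqrt N$ and $\|\nabla^2W\|\le C_0$ for absolute constants $C,C_0$. Moreover,
\[
-\partial_jW=\Psi(-z_{j-1})\Phi'(-z_j)+\Psi(z_{j-1})\Phi'(z_j)+\Psi'(-z_j)\Phi(-z_{j+1})+\Psi'(z_j)\Phi(z_{j+1}),
\]
where the last two terms are absent for $j=N$. All terms are nonnegative, and they vanish if $z_{j-1}=z_j=0$. Hence $\nabla W$ maps $E_k$ into $E_{k+1}$. If $z_N=0$, let $j$ be the first index with $|z_j|<1$. Then $|z_{j-1}|\ge1$, so $-\partial_jW\ge2/(1+z_j^2)\ge1$. For small enough $c_0$, the function $w(z)=\gamma_0^2\bigl(W(z/\gamma_0)-W(0)\bigr)$ has all the stated properties.
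\end{proof}

\begin{lemma}\label{lem:class}
The first and second derivatives of the map~\eqref{eq:F} are bounded in operator norm by an absolute constant $C_1\ge1$, and $\|\nabla f\|\ge\frac\nu3\|F\|$ everywhere. The same holds for the map $G=(s,\Psi(s)\omega(a),0)$.
\end{lemma}

\begin{proof}
Each map is a fixed function of $(s,a,b)$ with bounded first and second derivatives. The functions $s,a,b$ have gradients of norm at most $3$ and Hessians of norm at most $C_0$. The chain rule gives $C_1$.

The loss is $f=\frac12(s^2+j\Psi(s)^2)$, with $j=2$ for $F$ and $j=1$ for $G$. Since $\Psi\Psi'$ is nonnegative and vanishes for $s\le0$, we have $|\partial_yf|=\nu|s+j\Psi(s)\Psi'(s)|\ge\nu|s|$. Since $\Psi(s)\le2|s|$, the residual has norm at most $3|s|$.
\end{proof}

\begin{lemma}\label{lem:uphill}
Consider the map~\eqref{eq:F}. Let $0<p\le1$, $K=240^{1/(2p)}$ and $0\le\mu\le\eta^2$, and assume~\eqref{eq:cond}. At every point with $s>1$ and $\gamma:=\|\nabla w(z)\|\ge K\delta$, the $y$-component of $d_{p,\mu}$ is negative, and its $z$-component is a multiple of $\nabla w(z)$.
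\end{lemma}

\begin{proof}
In the orthonormal system $e_y,e_u,\nabla w/\gamma$, the vectors $\nabla s,\nabla a,\nabla b$ are the rows of
\[
A=\begin{pmatrix}\nu&0&\gamma\\1&\tau&0\\0&\beta&-\gamma\end{pmatrix},\qquad\det A=\gamma(\beta-\nu\tau)=\gamma\eta .
\]
By~\eqref{eq:gram}, $d=d_{p,\mu}$ lies in the span of this system, which proves the second claim. Its coordinates are $sA^\top(AA^\top+\mu I)^{-p}e_1$. For $0<p<1$, the identity $x^{-p}=\frac{\sin\pi p}{\pi}\int_0^\infty\frac{\lambda^{-p}}{x+\lambda}\,\mathrm d\lambda$ gives
\begin{equation}\label{eq:integral}
d_y=s\,\frac{\sin\pi p}{\pi}\int_0^\infty R(\lambda+\mu)\,\lambda^{-p}\,\mathrm d\lambda,\qquad R(\lambda)=(Ae_1)^\top(AA^\top+\lambda I)^{-1}e_1 .
\end{equation}
For $p=1$ we have $d_y=sR(\mu)$.

\medskip\noindent\textbf{Computing $R$.} Let $\Delta(\lambda)=\det(AA^\top+\lambda I)$. By Cramer's rule,
\[
\Delta(\lambda)R(\lambda)=\det\begin{pmatrix}\nu&1&0\\\nu&1+\tau^2+\lambda&\tau\beta\\-\gamma^2&\tau\beta&\beta^2+\gamma^2+\lambda\end{pmatrix}
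=\nu\lambda(\lambda+\gamma^2+\tau^2+\beta^2)-\tau\eta\gamma^2 .
\]
Summing the squared minors of $A$ gives $\Delta(\lambda)=\lambda^3+k_1\lambda^2+k_2\lambda+\gamma^2\eta^2$, where
\[
k_1=1+\nu^2+\tau^2+\beta^2+2\gamma^2,\qquad k_2=\delta^2+\beta^2(1+\nu^2)+\gamma^2(2+2\tau^2+\nu^2+\beta^2).
\]
We have $\nu,\tau\le1$ and $\eta\le\beta\le2\delta\le\gamma\le1$. Hence $1+\gamma^2+\eta^2\le k_1\le6$ and $\eta^2+2\gamma^2\le k_2\le9\gamma^2$. Comparing coefficients, we find for $\lambda\ge0$ that
\[
\Pi(\lambda)\le\Delta(\lambda)\le9\,\Pi(\lambda),\qquad\Pi(\lambda)=(\lambda+1)(\lambda+\gamma^2)(\lambda+\eta^2).
\]

\noindent\textbf{Bounding $R$.} Since $\beta\le2\tau$, we have $\nu(\tau^2+\beta^2)\le5\tau\delta$, and so
\[
\frac{\nu\lambda(\lambda+\gamma^2+\tau^2+\beta^2)}{\Pi(\lambda)}\le\frac\nu{\lambda+1}+\frac{5\tau\delta}{\lambda+\gamma^2}.
\]
Since $\gamma\le1$, we also have
\[
\frac{\gamma^2}{\Pi(\lambda)}\ge\frac1{\lambda+\eta^2}\Bigl(1-\frac\lambda{\lambda+\gamma^2}\Bigr)^2\ge\frac1{\lambda+\eta^2}-\frac2{\lambda+\gamma^2}.
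\]
Using $\eta\le\delta$, we conclude that
\[
R(\lambda)\le\frac\nu{\lambda+1}+\frac{6\tau\delta}{\lambda+\gamma^2}-\frac{\tau\eta}{9(\lambda+\eta^2)} .
\]

\noindent\textbf{The sign of $d_y$.} Insert this bound in~\eqref{eq:integral}, or evaluate it at $\lambda=\mu$ if $p=1$. Then multiply by $\nu/s$ and use $\nu\tau=\delta$:
\[
\frac{\nu d_y}{s}\le\frac{\nu^2}{(1+\mu)^p}+\frac{6\delta^2}{(\gamma^2+\mu)^p}-\frac{\delta\eta}{9(\eta^2+\mu)^p}
\le\nu^2+\frac{\delta^{2-2p}}{40}-\frac{\delta\eta^{1-2p}}{18}.
\]
The last step uses $\gamma^{2p}\ge240\,\delta^{2p}$ and $\mu\le\eta^2$. By~\eqref{eq:cond}, the right-hand side is at most $(\frac1{20}-\frac1{18})\delta\eta^{1-2p}<0$.
\end{proof}

\end{document}
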